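# Cox Process Learning Without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mixture of $k$ Cox processes driven by an observed covariate, when each trajectory is stopped at its $u$-th jump and the class labels are missing. We show that the classes are identifiable, whatever their intensities, if and only if $u\ge k$. For analytic intensities the exact threshold falls to $\lceil 2\sqrt{k+1}\,\rceil-2$. The first $k$ jumps already yield the minimax rate $n^{-1/(4k-2)}$ of complete trajectories. For separated classes with distinct proportions, we deduce a classifier that uses no label and has excess risk $O(n^{-\beta/(2\beta+1)})$ on Sobolev-type ellipsoids. The proofs count the terms of exponential sums that vanish to high order along a curve.

## 1 Introduction

### 1.1 Stopped Cox processes and missing labels

A classifier is usually learned from examples whose class is known. For event histories, the class is often the expensive part of the record. A hospital stores the dates of its patients' visits, while the form of their disease may be established much later, or never. The histories are also short, since a patient may be followed for only a few visits.

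Biau, Cadre and Paris (2014) model such data by a mixture of two Cox processes, observed together with a covariate until the $u$-th jump. They compute the Bayes rule and learn it from labeled trajectories. In their analysis, $u$ serves to keep the trajectories bounded. We ask how large $u$ must be for the labels to become unnecessary.

The two extreme cases are clear. The law of a complete Cox process determines the law of its intensity. A single event time, on the other hand, has a density that can be split into components in many ways. To our knowledge, the transition between these cases has not been located.

The closest results concern grouped samples, in which several independent observations come from the same unknown component. Rabani, Schulman and Swamy (2014) and Vandermeulen and Scott (2019) proved that groups of size $2k-1$ are necessary and sufficient to identify $k$ arbitrary components. Three suffice under linear independence (Allman, Matias and Rhodes, 2009). Trajectories with exactly $2k-1$ jumps form such groups, and they can be recognized when $u\ge2k$. In duration analysis, identification is obtained from proportional hazards or from variation in the covariates (Elbers and Ridder, 1982; Honoré, 1993; Brinch, 2007). We assume neither. For clustering and classification of complete Poisson trajectories, see Barrack and Preston (2017) and Pawlak, Pabian and Rzepka (2023).

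We shall see that $k$ jumps do the work of $2k-1$ grouped observations, and that about $2\sqrt k$ are enough for analytic intensities. Both thresholds are exact. In the binary model, the transition occurs at the second jump.

### 1.2 Model and strategy

Fix $T>0$ and $k\ge2$. The label $Y$ equals $i\in\{1,\dots,k\}$ with probability $p_i\ge0$. The covariate $Z=(Z_t)_{t\in[0,T]}$ is càdlàg, takes its values in $[0,1]^d$, and is independent of $Y$. Given $Z$ and $Y=i$, the process $X$ is Poisson with intensity $\lambda_i(t,Z_t)$, where $\lambda_i\ge0$ is bounded and measurable.

Let $T_1,T_2,\dots$ be the jump times of $X$, with $T_j=\infty$ if $X_T<j$, and put $\tau=T_u\wedge T$. We observe independent copies of the stopped pair $(X^\tau,Z^\tau)$, without $Y$. The value $u=\infty$ stands for complete observation. Our target is the mixing measure
$$M_Z=\sum_{i=1}^kp_i\delta_{\Lambda_i},\qquad \Lambda_i(t)=\int_0^t\lambda_i(s,Z_s)\,ds .$$

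Most of the work is done for a fixed covariate path. Let $\mathcal M_k(B)$ be the set of probability measures with at most $k$ atoms, each atom being a cumulative intensity with $\Lambda(T)\le B$. We write $P^u_M$ for the law of $X^\tau$ when $\Lambda$ is drawn from $M$. The symbol $W$ denotes the Wasserstein distance of order 1 associated with the supremum norm, and TV denotes total variation distance.

For $0\le j<u$ and $s_1,\dots,s_j\le t$, the order statistics property of Poisson processes gives
$$\begin{aligned}\Phi_M(s_1,\dots,s_j;t)&:=\int\Lambda(s_1)\cdots\Lambda(s_j)\,e^{-\Lambda(t)}M(d\Lambda)\\&=\sum_\pi\mathbb P\big(X_t=j,\ T_{\pi(1)}\le s_1,\dots,T_{\pi(j)}\le s_j\big),\end{aligned}\tag{1.1}$$
where $\pi$ runs over the permutations of $\{1,\dots,j\}$. These quantities are therefore observable.

Now write $M-M'=\sum_i\sigma_i\delta_{\Lambda_i}$, and choose coordinates in which $\Lambda_i(t)=\langle a_i,\gamma(t)\rangle$ for a curve $\gamma$ in $\mathbb R^m$. If
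$$F(x)=\sum_i\sigma_ie^{-\langle a_i,x\rangle},\tag{1.2}$$
then
$$(\Phi_M-\Phi_{M'})(s_1,\dots,s_j;t)=(-1)^j\,\nabla^jF(\gamma(t))[\gamma(s_1),\dots,\gamma(s_j)].\tag{1.3}$$
Thus two indistinguishable mixtures produce an exponential sum that vanishes to order $u$ along a curve, in the directions that the curve has already explored. Our task is to find how many terms such a sum must have.

Section 2 states the results and Section 3 proves them. The Appendix collects three known theorems and some facts on stopped processes.

## 2 Results

Our first result requires no smoothness, separation or linear independence. Let $\Delta(M,M')$ be the supremum of $|\Phi_M-\Phi_{M'}|$ over $j<k$ and $s_1,\dots,s_j\le t\le T$. By (1.1),
$$\Delta(M,M')\le(k-1)!\ \mathrm{TV}(P^u_M,P^u_{M'})\qquad\text{for }u\ge k.\tag{2.1}$$

**Theorem 2.1.**

*(i) There is a constant $C=C(k,B)$ such that, for all $M,M'\in\mathcal M_k(B)$,*
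$$W(M,M')^{2k-1}\le C\,\Delta(M,M').$$
*Consequently, if $u\ge k$, two models with the same law of $(X^\tau,Z^\tau)$ have the same law of $Z$ and almost surely the same mixing measure $M_Z$.*

*(ii) If $u<k$, then for every $B>0$ there are $M\ne M'$ in $\mathcal M_k(B)$, with positive $C^\infty$ intensities, such that $P^u_M=P^u_{M'}$.*

The exponent $2k-1$ is optimal even for complete trajectories. In the model without covariates, the jumps after the $k$-th therefore improve the minimax risk by at most a constant factor.

**Proposition 2.1.** *Let the infimum below run over all estimators based on $n$ independent observations from $P^u_M$. For $k\le u\le\infty$,*
$$c\,n^{-1/(4k-2)}\le\inf_{\hat M}\sup_{M\in\mathcal M_k(B)}\mathbb E\,W(\hat M,M)\le C\,n^{-1/(4k-2)},$$
*where $c,C>0$ depend only on $k$ and $B$. For $u<k$, the minimax risk does not tend to zero.*

This is the rate found by Heinrich and Kahn (2018) and Wu and Yang (2020) for mixtures in a one-parameter family. Here the components are arbitrary functions.

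The counterexample in Theorem 2.1 uses a difference between classes that appears only after time $T/2$. Analytic intensities cannot behave in this way. More generally, call a vector space of bounded measurable functions on $[0,T]$ *quasi-analytic* if every element that vanishes on a set of positive measure vanishes almost everywhere.

**Theorem 2.2.** *Let $M$ and $M'$ have at most $k$ atoms, with intensities in a common quasi-analytic space. If*
$$u\ge\big\lceil2\sqrt{k+1}\,\big\rceil-2,$$
*then $P^u_M=P^u_{M'}$ implies $M=M'$. For every smaller $u$, the implication fails for some positive rational intensities without poles in $[0,T]$.*

The exact thresholds compare as follows.

| Number of classes | 2 | 3 | 5 | 8 | 24 | 99 |
|---|---|---|---|---|---|---|
| Grouped observations | 3 | 5 | 9 | 15 | 47 | 197 |
| Jumps, arbitrary or $C^\infty$ intensities | 2 | 3 | 5 | 8 | 24 | 99 |
| Jumps, analytic intensities | 2 | 2 | 3 | 4 | 8 | 18 |

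**Remark 2.1.** Suppose that the functions $\lambda_i(t,z)$ of two models are analytic near $[0,T]\times[0,1]^d$. By Lemma A.1, Theorem 2.2 applies path by path when $Z$ is constant in time. It also applies when the finite-dimensional distributions of $Z$ have densities, however rough the paths are. Indeed, let $f_1,\dots,f_m$ be a basis of the span of these functions. Then $\det(f_a(t_b,z_b))$ is a nonzero analytic function. By Fubini's theorem, almost surely $\det(f_a(t_b,Z_{t_b}))\ne0$ for almost all $(t_1,\dots,t_m)$. The functions $f_a(t,Z_t)$ therefore span a quasi-analytic space.

We now return to classification. The Bayes rule involves the intensities themselves, whereas $W$ controls only their primitives. We also need a way of naming the classes, and we name them by size.

**Assumption S.** There is $\eta>0$ such that $p_i-p_{i+1}\ge\eta$ for $1\le i\le k$, where $p_{k+1}=0$, and such that almost surely $\|\Lambda_i-\Lambda_l\|_\infty\ge\eta$ for $i\ne l$.

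**Theorem 2.3.** *Let $u\ge k$. Consider two models with the same law of $Z$ and with intensities bounded by $D$, and let $P,P'$ be their laws of $(X^\tau,Z^\tau)$. If the first satisfies Assumption S and the second has $p'_1\ge\dots\ge p'_k$, then*
$$\sum_{i=1}^k\Big(|p_i-p_i'|+\mathbb E\int_0^T|\lambda_i-\lambda_i'|(t,Z_t)\,dt\Big)\le C\ \mathrm{TV}(P,P'),$$
*where $C$ depends only on $k$, $DT$ and $\eta$.*

By the usual coupling of Poisson processes, the left-hand side dominates the total variation distance between the two laws of $(X,Z,Y)$. A model that fits the stopped, unlabeled data thus fits the complete, labeled data equally well, up to a constant.

To obtain a rate, we borrow the setting of Biau, Cadre and Paris (2014). Assume that every $Z_t$ has a density bounded by $D$ with respect to a finite measure $\mu$. Let $(\varphi_j)$ be an orthonormal basis of $\mathbb L^2(ds\otimes\mu)$, and set
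$$\mathcal W(\beta,R)=\Big\{\sum_ja_j\varphi_j:\ \sum_jj^{2\beta}a_j^2\le R^2\Big\}.$$
Let $L(g)=\mathbb P(g(X^\tau,Z^\tau)\ne Y)$, and let $L^\star$ be the Bayes risk.

**Proposition 2.2.** *Let $u\ge k$. Suppose that Assumption S holds, and that each $\lambda_i$ belongs to $\mathcal W(\beta,R)$ and takes its values in $[\varepsilon,D]$, with $\beta,\varepsilon>0$. There is a classifier $\hat g_n$, built from $n$ unlabeled observations without knowledge of the law of $Z$, such that, uniformly over these models,*
$$\mathbb E\,L(\hat g_n)-L^\star\le C\,n^{-\beta/(2\beta+1)} .$$

The supervised bound of Biau, Cadre and Paris is of order $(\ln n/n)^{\beta/(2\beta+16)}$, with smoothness imposed on the difference and the log-ratio of the two intensities. Their procedure is convex and adaptive, and it needs no separation. Ours has none of these properties, and our constants, which come from a compactness argument, are not explicit.

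For $k=2$ and $u=1$, labels are indispensable. The two indistinguishable models built in Section 3.1 then satisfy Assumption S, once the classes are ordered by size, and their Bayes rules disagree on the event $\{X_T=0\}$.

## 3 Proofs

The letters $c,C$ denote positive constants that may change from line to line. An *exponential polynomial* is a finite sum of real polynomials multiplied by exponentials of real linear forms. Its *rank* is the dimension of the space spanned by its partial derivatives of all orders $\ge0$. Equivalently, it is the rank of the matrix $(\partial^{\alpha+\alpha'}F(0))_{\alpha,\alpha'}$.

A sum (1.2) with $N$ terms has rank at most $N$, and restriction to a subspace does not increase the rank. Bounding a number of terms by this rank is the classical method of apolarity (Iarrobino and Kanev, 1999). A *$j$-fold zero* is a point where all derivatives of order less than $j$ vanish.

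### 3.1 Proof of Theorem 2.1

We need two lemmas. The first is stated for exponential polynomials because these arise as limits of exponential sums.

**Lemma 3.1.** *Let $F\ne0$ be an exponential polynomial on $\mathbb R^m$ of rank at most $2k$. Its set $E$ of $k$-fold zeros is empty or an affine subspace. Moreover, $F$ cannot vanish identically on a linear subspace $U$ such that $U\cap E\ne\emptyset$ and $U+E=\mathbb R^m$.*

*Proof.* Let $A$ be any affine subspace, and let $j\ge0$ be the smallest integer such that $\nabla^jF$ does not vanish identically on $A$. By polarization, there is a vector $w$ for which $g=(\partial_w^jF)|_A$ is nonzero. For any such $w$, we claim that
$$\operatorname{rank}F\ge(j+1)\operatorname{rank}g.\tag{3.1}$$

Choose constant coefficient differential operators $P_1,\dots,P_\rho$ along $A$ such that the $P_lg$ are independent, where $\rho=\operatorname{rank}g$. Suppose that $\sum_{i=0}^jQ_i\partial_w^iF=0$, with the $Q_i$ in the span of the $P_l$ and not all zero. Take the largest $i$ with $Q_i\neq0$, apply $\partial_w^{j-i}$, and restrict to $A$. This leaves $Q_ig=0$, a contradiction. The functions $P_l\partial_w^iF$ are thus independent, which proves (3.1).

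Let $A$ be the line through two points of $E$. If $j<k$, then $g$ has two zeros of multiplicity at least $k-j$. Theorem A.1 and (3.1) give
$$\operatorname{rank}F\ge(j+1)(2k-2j+1)=2k+1+j(2k-2j-1)>2k.$$
Hence $j\ge k$, that is, $A\subset E$. So $E$ is affine.

Finally, take $A=E$, so that $j\ge k$. For $x\in E$, the form $\nabla^jF(x)$ vanishes whenever one argument is parallel to $E$. We may therefore choose $w$ in $U$. If $F|_U=0$, then $g$ vanishes at a point of $U\cap E$. A function of rank one has no zero, since all its derivatives would vanish there too. Thus $\operatorname{rank}g\ge2$, and (3.1) gives $\operatorname{rank}F\ge2k+2$, a contradiction. $\square$

Let $\|F\|$ be the supremum of $|F|$ over the unit polydisc of $\mathbb C^m$.

**Lemma 3.2.** *Let $F$ be a sum (1.2) with $2k$ terms, $\sigma_i\in\mathbb R$ and $a_i\in[0,B]^m$. Let $\gamma:[0,T]\to[-1,1]^m$ be a continuous curve that starts at $0$ and visits every vector of the canonical basis. Then*
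$$\|F\|\le C(k,m,B)\sup_{j<k,\ s_1,\dots,s_j\le t}\big|\nabla^jF(\gamma(t))[\gamma(s_1),\dots,\gamma(s_j)]\big| .$$

*Proof.* Otherwise there are $F_n,\gamma_n$ with $\|F_n\|=1$ for which the supremum tends to zero.

In each variable, $F_n$ solves an equation $\prod_i(\partial_l+a^{(n)}_{i,l})F_n=0$ of order $2k$ with bounded coefficients. By Cauchy's estimates at the origin and Gronwall's lemma, the supremum of a solution over any fixed disc is at most a constant times its supremum over the unit disc. Applying this to one variable at a time shows that $(F_n)$ is locally bounded on $\mathbb C^m$.

After extraction, the $a_i^{(n)}$ converge, and $F_n\to F$ locally uniformly with all derivatives. The limit solves the limiting equations, so it is an exponential polynomial. Its rank is at most $2k$, since this is a closed condition on the matrix of derivatives. Also $\|F\|=1$ and $F(0)=0$.

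Call a subspace *reachable* if, along some subsequence, there are times $t_n$ such that $\gamma_n([0,t_n])$ converges in Hausdorff distance to a set spanning that subspace. The subspace $\{0\}$ is reachable. Among the reachable subspaces on which $F$ vanishes, choose $U$ of maximal dimension, and pass to the corresponding subsequence, with times $s_n$. Since $F\neq0$, we have $U\ne\mathbb R^m$.

The space $\mathbb R^m$ is still reachable, with $t_n=T$. Among the subspaces that are still reachable and are not contained in $U$, choose $V$ of minimal dimension. Pass to its subsequence, with times $t_n$ and limit set $K$. Necessarily $t_n>s_n$ for large $n$, so $U\subsetneq V$. By maximality of $U$, we have $F|_V\ne0$. Let $E$ be the set of $k$-fold zeros of $F|_V$.

Take $x\in K\setminus U$, and write $x=\lim\gamma_n(r_n)$ with $r_n\le t_n$. Along a further subsequence, $\gamma_n([0,r_n])$ converges to a set $K'\subset K$ containing $x$. By minimality of $V$, this set spans $V$. Passing to the limit in the supremum gives
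$$\nabla^jF(x)[y_1,\dots,y_j]=0\qquad\text{for }j<k,\quad y_1,\dots,y_j\in K'.$$
Therefore $K\setminus U\subset E$.

The set $K$ is connected, being a limit of connected compact sets. It contains $0$ and is not contained in $U$, so the closure of $K\setminus U$ meets $U$. Hence the closed set $E$ meets $U$. By Lemma 3.1, $E$ is affine, so $U+E$ is a linear subspace containing $K$. Thus $U+E=V$. As $F|_U=0$, this contradicts Lemma 3.1. $\square$

*Proof of (i).* Write $M-M'=\sum_{i=1}^{2k}\sigma_i\delta_{\Lambda_i}$, listing the atoms of both measures. The curve $\Gamma(t)=(\Lambda_i(t))_i$ spans a space of dimension $m\le2k$, and we may assume $m\ge1$.

Choose $t_1,\dots,t_m$ to maximize the volume spanned by $\Gamma(t_1),\dots,\Gamma(t_m)$, and write $\Gamma(t)=\sum_l\gamma_l(t)\Gamma(t_l)$. By Cramer's rule, $|\gamma_l|\le1$. With $a_i=(\Lambda_i(t_l))_l$, we have $\Lambda_i(t)=\langle a_i,\gamma(t)\rangle$. Lemma 3.2 and (1.3) now give $\|F\|\le C\Delta(M,M')$.

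We reduce to one dimension by projection, as in Doss, Wu, Yang and Zhou (2023). If $c=c(k)$ is small, a uniformly distributed unit vector $e$ satisfies $|\langle a_i-a_l,e\rangle|\ge c|a_i-a_l|$ for all $i,l$ with positive probability. Fix such an $e$ and put $x_i=\langle a_i,e\rangle$. The $x_i$ are bounded, and
$$\|\Lambda_i-\Lambda_l\|_\infty\le C|x_i-x_l|,\qquad\Big|\sum_i\sigma_ix_i^r\Big|\le C\Delta(M,M')\quad(0\le r\le2k-1).\tag{3.2}$$
The second bound is Cauchy's estimate for $\partial_e^rF(0)$. By the first, $W(M,M')$ is at most a constant times the Wasserstein distance between the projected measures. Theorem A.2 gives the inequality. The identifiability statement follows from (2.1) and Lemma A.1.

*Proof of (ii).* Let $g_1,g_2\ge0$ be $C^\infty$ functions with integral one, supported in $(0,T/2)$ and $(T/2,T)$ respectively. Let $G_1,G_2$ be their primitives vanishing at $0$. For $0<h\le B/(T+k)$, put
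$$\Lambda_{i,y}(t)=h\big(t+iG_1(t)+yG_2(t)\big),\qquad0\le i\le k-1,\quad y\in\{0,1\}.$$
Give class $i$ a weight proportional to $\binom{k-1}ie^{hi}$. In $M$, take $y=0$ for even $i$ and $y=1$ for odd $i$. In $M'$, do the opposite. Then $M\ne M'$, and $\Phi_M-\Phi_{M'}$ is proportional to
$$\sum_i(-1)^i\binom{k-1}ie^{hi(1-G_1(t))}\big[\Psi(i,0)-\Psi(i,1)\big],\qquad\Psi(i,y)=e^{-ht-hyG_2(t)}\prod_{l=1}^j\Lambda_{i,y}(s_l).$$
If $t\le T/2$, the bracket is zero. If $t>T/2$, then $G_1(t)=1$, and the sum is a finite difference of order $k-1$ of a polynomial of degree at most $j$. It vanishes because $j<u\le k-1$. Lemma A.1 concludes the proof. $\square$

### 3.2 Proof of Proposition 2.1

Let $u\ge k$. For $j<k$, the events in (1.1) are rectangles in the variables $(T_1,\dots,T_k)$. Rectangles form a Vapnik–Chervonenkis class, so the empirical version $\Phi_n$ of (1.1) satisfies $\mathbb E\sup|\Phi_n-\Phi_M|\le C/\sqrt n$.

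Let $\hat M$ minimize $\sup|\Phi_n-\Phi_{M'}|$, within $1/n$, over a countable $W$-dense subset of $\mathcal M_k(B)$. Then $\mathbb E\Delta(\hat M,M)\le C/\sqrt n$. Theorem 2.1 and Jensen's inequality give the upper bound.

For the lower bound, it suffices to treat $u=\infty$, and we use the standard moment matching argument. Let $\theta_i=B/2+ih$ for $0\le i\le2k-1$, with $h\le B/(4k)$. Give the constant intensity $\theta_i/T$ the weight $2^{2-2k}\binom{2k-1}i$. The even indices define $M$ and the odd ones define $M'$, so $W(M,M')\ge h$.

The count $X_T$ is sufficient. The difference between its two probabilities at $x\in\mathbb N$ is a multiple of a finite difference of order $2k-1$ of $\theta\mapsto e^{-\theta}\theta^x/x!$. It is therefore at most $Ch^{2k-1}(1+x)^{2k-1}B^x/x!$ in absolute value. Each probability is at least $e^{-B}(B/2)^x/x!$, so the $\chi^2$ divergence is at most $Ch^{4k-2}$. Le Cam's two-point bound with $h=cn^{-1/(4k-2)}$ gives the result.

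The assertion for $u<k$ follows from Theorem 2.1(ii). $\square$

### 3.3 Proof of Theorem 2.2

Set
$$\kappa(u)=\big\lfloor(u+2)^2/4\big\rfloor=\sum_{0\le j\le u/2}(u-2j+1).$$
The condition on $u$ in the theorem is equivalent to $k<\kappa(u)$. Call a Lipschitz curve $\gamma$ *nondegenerate* if, for each $e\ne0$, we have $\langle e,\gamma'(t)\rangle\ne0$ for almost every $t$. The following lemma is proved in the next subsection.

**Lemma 3.3.** *Let $F$ be a sum (1.2) with $N\ge1$ terms, distinct $a_i$ and nonzero $\sigma_i$. If every point of a nondegenerate curve is a $u$-fold zero of $F$, with $u\ge1$, then at least $\kappa(u)$ of the $\sigma_i$ have the same sign.*

A related bound is due to D'Angelo and Lebl (2012): a nonzero homogeneous multiple of $(x+y+z)^u$ has at least $\binom{u+2}2$ monomials. We must allow an arbitrary curve, in any dimension, and keep track of signs. Our extremal example uses the same trinomial power.

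Suppose that $M\ne M'$ and $P^u_M=P^u_{M'}$. After cancellation, $M-M'$ has at most $k$ atoms of each sign. Take a basis of the span of the intensities, modulo null functions, as the coordinates of $\gamma'$, and let $\gamma(0)=0$. By quasi-analyticity, $\gamma$ is nondegenerate. In particular, $\gamma([0,t])$ spans $\mathbb R^m$ for every $t>0$. By (1.1) and (1.3), the curve consists of $u$-fold zeros of $F$. Lemma 3.3 gives $k\ge\kappa(u)$.

Conversely, suppose that $k\ge\kappa(u)$. Write $(x+y-2)^u=\sum\sigma_{r,s}x^ry^s$. The coefficients sum to zero. Exactly $\kappa(u)$ of them are positive, and $\kappa(u-1)$ are negative. Put
$$x(t)=1+\frac t{2T},\qquad y(t)=1-\frac t{2T},\qquad\Lambda_{r,s}(t)=\frac{ut}T-r\ln x(t)-s\ln y(t).$$
The functions $\Lambda_{r,s}$ are distinct, and their derivatives are positive and rational. Let $M$ and $M'$ be the normalized positive and negative parts of $\sum\sigma_{r,s}\delta_{\Lambda_{r,s}}$.

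For every polynomial $P$ of degree less than $u$,
$$\sum\sigma_{r,s}P(r,s)x^ry^s=P(x\partial_x,y\partial_y)(x+y-2)^u=0\qquad\text{when }x+y=2.$$
Since $\Lambda_{r,s}$ is affine in $(r,s)$ and $x(t)+y(t)=2$, we get $\Phi_M=\Phi_{M'}$ for $j<u$. Lemma A.1 gives $P^u_M=P^u_{M'}$. $\square$

### 3.4 Proof of Lemma 3.3

We use induction on $N$, for all $u$ and $m$ at once. The case $N=1$ is vacuous.

Multiply $F$ by $e^{\langle a_1,x\rangle}$ and project $\gamma$ onto the span of the new exponents. The curve remains nondegenerate, and the $a_i$ now span $\mathbb R^m$ affinely. By Theorem A.1, $m\ge2$. Since $\kappa$ is increasing, we may increase $u$ until $q_t=\nabla^uF(\gamma(t))$ is nonzero for some $t$, and hence for all $t$ in an interval $J$.

Let $\iota_e$ denote contraction of a symmetric form with the vector $e$. Contractions commute. Differentiating $\nabla^{u-1}F(\gamma(t))=0$ gives $\iota_{\gamma'(t)}q_t=0$ almost everywhere. For $0\le j\le u$, let $S_j$ be the span of all the $j$-linear forms $\iota_{e_1}\cdots\iota_{e_{u-j}}q_t$, and let $d_j=\dim S_j$.

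**Step 1: we may assume that $d_1=m$.** Otherwise there is $e\ne0$ with $\iota_eq_t=0$ for all $t$. With $b=\max_i\langle a_i,e\rangle$, the sum
$$(\partial_e+b)F=\sum_i\sigma_i\big(b-\langle a_i,e\rangle\big)e^{-\langle a_i,x\rangle}$$
still has $u$-fold zeros along $\gamma$. It has fewer terms, and the remaining terms keep their signs. It is nonzero because the $a_i$ span $\mathbb R^m$ affinely. The induction hypothesis applies.

**Step 2: counting dimensions.** Let $\mathcal D$ be the $N$-dimensional span of the functions $e^{-\langle a_i,x\rangle}$, and let $\mathcal D_j$ be the subspace of those with a $j$-fold zero at $0$. The map $G\mapsto\nabla^jG(0)$ on $\mathcal D_j$ has kernel $\mathcal D_{j+1}$. Its image contains $S_j$, as one sees by taking $G=\partial_{e_1}\cdots\partial_{e_{u-j}}F(\gamma(t)+\cdot)$. Therefore
$$N\ge d_0+\dots+d_u.\tag{3.3}$$

If $q$ is a nonzero form of positive degree, nondegeneracy gives $\iota_{\gamma'(s)}q\ne0$ for almost every $s$. By Fubini's theorem, we can choose $t_0,\dots,t_u\in J$ such that, with $q_b=q_{t_b}$ and $\iota_b=\iota_{\gamma'(t_b)}$,
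$$\iota_bq_b=0,\qquad\Big(\prod_{l\ne b}\iota_l\Big)q_b\ne0\qquad(0\le b\le u).\tag{3.4}$$
The forms $\iota_{j+1}\cdots\iota_uq_b$, for $0\le b\le j$, belong to $S_j$. They are independent, because $\prod_{l\le j,\,l\ne b}\iota_l$ kills all of them except the one with index $b$. Thus $d_j\ge j+1$.

**Step 3: the case $m\ge3$.** Suppose that $d_j=j+1$ for some $1\le j\le u-1$. The forms just exhibited then span $S_j$, so $S_j=\iota_{j+1}S_{j+1}$. Taking further contractions gives $S_{i-1}=\iota_{j+1}S_i$ for $1\le i\le j$.

On each of these $S_i$, the map $\iota_{j+1}$ has a nontrivial kernel: by (3.4), it kills the nonzero form obtained by applying $u-i$ of the other $\iota_l$ to $q_{j+1}$. Hence $d_{i-1}\le d_i-1$, and
$$m=d_1\le d_j-(j-1)=2.$$

For $m\ge3$, we therefore have $d_j\ge j+2$ for $1\le j\le u-1$. By (3.3),
$$N\ge\binom{u+2}2+u-1\ge\binom{u+2}2+\lfloor u/2\rfloor=2\kappa(u)-1.$$
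So one sign occurs at least $\kappa(u)$ times.

**Step 4: the case $m=2$.** Now $d_j\ge j+1$ means that $S_j$ contains every symmetric $j$-linear form. It follows that
$$\text{no nonzero polynomial of degree at most }u\text{ vanishes at all the }-a_i.\tag{3.5}$$
Indeed, for such a polynomial $P$, of degree $j$, the operator $P(\partial)$ would kill $\mathcal D$. But Step 2 provides $G\in\mathcal D_j$ with $P(\partial)G(0)\ne0$.

For $t\in J$, some derivative of $F$ of order $u-1$ has a nonzero gradient at $\gamma(t)$. Near this time, $\gamma$ thus covers an arc of a regular analytic curve. By nondegeneracy, the arc is not straight, so it has an interior point with nonzero curvature. Make an affine change of coordinates that sends this point to the origin and gives the arc the equation $y=\psi(x)=x^2+O(x^3)$. This preserves (3.5) and the signs of the $\sigma_i$.

Near the origin, $F=(y-\psi(x))^uH(x,y)$ with $H$ analytic and $H(0)\ne0$. Replacing $F$ by $-F$ if needed, assume that $(-1)^uH(0)>0$. Give $x$ weight 1 and $y$ weight 2. The Taylor series of $F$ is then $H(0)(y-x^2)^u$ plus terms of weight greater than $2u$.

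Let $\mathcal P$ be the span of the monomials of weight at most $u$. Its dimension is $\kappa(u)$. For $P\in\mathcal P$, let $b_j$ be the coefficient of $x^{u-2j}y^j$. If $\zeta$ is a centered Gaussian variable with variance 2, then at the origin
$$\partial_x^{2r}\partial_y^{u-r}(y-x^2)^u=(-1)^r\,u!\,\frac{(2r)!}{r!}=(-1)^r\,u!\ \mathbb E\,\zeta^{2r}.$$
Only the monomials of weight $2u$ in $P^2$ contribute to $P(\partial)^2F(0)$. Taking $r=u-j-j'$ for the term $b_jb_{j'}$, we obtain
$$\sum_i\sigma_iP(-a_i)^2=P(\partial)^2F(0)=(-1)^uH(0)\,u!\ \mathbb E\Big(\sum_j(-1)^jb_j\zeta^{u-2j}\Big)^2\ge0.$$

If fewer than $\kappa(u)$ of the $\sigma_i$ were positive, some nonzero $P\in\mathcal P$ would vanish at the corresponding points $-a_i$. The inequality would force it to vanish at the others too, contradicting (3.5). $\square$

### 3.5 Proof of Theorem 2.3

Fix a covariate path. Let $M,M'\in\mathcal M_k(DT)$ be the two mixing measures, and put $\delta=\mathrm{TV}(P^u_M,P^u_{M'})$. By Lemma A.1, it suffices to bound the left-hand side of the theorem, along this path, by $C\delta$. Since that quantity is bounded, we may assume that $\delta$ is smaller than a suitable constant.

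**Step 1: weights and cumulative intensities.** By Theorem 2.1, we may assume that $W(M,M')<\eta^2/2$. Each $\Lambda_i$ has mass at least $\eta$, so it lies at distance less than $\eta/2$ from an atom of $M'$. These $k$ atoms are distinct. Number them provisionally to match the $\Lambda_i$.

Let $x_i,x_i'$ be the projections in (3.2), and set $Q_i(x)=\prod_{l\ne i}(x-x_l)(x-x_l')$. The first bound in (3.2) gives $|Q_i(x_i)|\ge c$. The second, applied to $(x-x_i')Q_i(x)$, gives $|x_i-x_i'|\le C\delta$. Applied to $Q_i$, it then gives $|p_i-p_i'|\le C\delta$. Thus
$$|p_i-p_i'|+\|\Lambda_i-\Lambda_i'\|_\infty\le C\delta.\tag{3.6}$$
For small $\delta$, the gaps between the $p_i$ show that the provisional numbering is the original one.

**Step 2: two observable quantities.** Put $\epsilon_l=p_l(\lambda_l-\lambda_l')$. Let $\Pi(\Lambda)$ be a product of $j$ factors $\Lambda(s_b)-c_b$, with $s_b\le t$ and $c_b\in[0,DT]$. We claim that
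$$\int_t^T\Big|\sum_l\epsilon_l(s)\Pi(\Lambda_l)e^{-\Lambda_l(s)}\Big|\,ds\le C\delta\qquad\text{if }j\le k-1,\tag{3.7}$$
$$\int_0^t\Big|\sum_l\epsilon_l(s)\Pi(\Lambda_l)e^{-\Lambda_l(t)}\Big|\,ds\le C\delta\qquad\text{if }j\le k-2.\tag{3.8}$$

By expanding the product, we may take all $c_b=0$. For measurable $g$ with $|g|\le1$, consider
$$g(T_{j+1})\mathbf 1_{[t<T_{j+1}\le T]}\sum_{\pi\in\mathfrak S_j}\prod_{b\le j}\mathbf 1_{[T_{\pi(b)}\le s_b]},\qquad\mathbf 1_{[X_t=j+1]}\sum_{\pi\in\mathfrak S_{j+1}}g(T_{\pi(j+1)})\prod_{b\le j}\mathbf 1_{[T_{\pi(b)}\le s_b]},$$
where $\mathfrak S_j$ is the symmetric group. In the stated ranges of $j$, these are functions of $X^\tau$ bounded by $k!$. Given $\Lambda$, their expectations are
$$\Pi(\Lambda)\int_t^Tg\lambda e^{-\Lambda}\,ds\qquad\text{and}\qquad\Pi(\Lambda)e^{-\Lambda(t)}\int_0^tg\lambda\,ds.$$
Their means under $M$ and $M'$ differ by at most $C\delta$. By (3.6), we may replace $p_l',\Lambda_l'$ by $p_l,\Lambda_l$ in the factors multiplying $\lambda_l'$, at a further cost of $C\delta$. Taking the supremum over $g$ proves the claim.

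**Step 3: isolating one class.** Fix $i$. For $l\ne i$, let $t_l$ be the first time at which $|\Lambda_i-\Lambda_l|=\eta/2$. Let $t=t_r$ be the largest of these times, and let $t'>t$ be the first time at which $|\Lambda_i-\Lambda_r|=\eta$.

Apply (3.7) with $\Pi(\Lambda)=\prod_{l\ne i}(\Lambda(t_l)-\Lambda_l(t_l))$. Only the term with index $i$ remains, so $\int_t^T|\epsilon_i|\le C\delta$.

Next, delete the factor with index $r$ from $\Pi$, and apply (3.8) at both $t$ and $t'$. Multiply the two sums by $e^{\Lambda_r(t)}$ and $e^{\Lambda_r(t')}$ respectively, and subtract. The term with index $r$ cancels, which leaves
$$(\eta/2)^{k-2}\,\big|e^{(\Lambda_r-\Lambda_i)(t)}-e^{(\Lambda_r-\Lambda_i)(t')}\big|\int_0^t|\epsilon_i|\le C\delta.$$
The two exponents have absolute values $\eta/2$ and $\eta$, so the prefactor is bounded below. Since $p_i\ge\eta$, we conclude that $\int_0^T|\lambda_i-\lambda_i'|\le C\delta$. $\square$

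### 3.6 Proof of Proposition 2.2

Consider the parameters with $p_1\ge\dots\ge p_k\ge\eta$ and with $[\varepsilon,D]$-valued intensities in $\mathcal W(\beta,R)$. By the classical entropy bound for ellipsoids, this set contains an $r$-net of log-cardinality at most $Cr^{-1/\beta}$, for the Euclidean and $\mathbb L^2(ds\otimes\mu)$ norms. Maximize the likelihood of the sample, given by (A.1), over this net. This does not involve the law of $Z$.

The Kullback–Leibler divergence between two observed laws is at most that between the laws of $(X,Z,Y)$, namely
$$\sum_ip_i\Big[\ln\frac{p_i}{p_i'}+\mathbb E\int_0^T\Big(\lambda_i\ln\frac{\lambda_i}{\lambda_i'}-\lambda_i+\lambda_i'\Big)(t,Z_t)\,dt\Big].$$
At the net point closest to the truth, this is at most $Cr^2$. Take $r=n^{-\beta/(2\beta+1)}$. Theorem A.3 then gives $\mathbb E\,\mathrm{TV}(P,\hat P)\le Cr$.

By Theorem 2.3, the same bound holds for the true and fitted laws of $(X,Z,Y)$. Let $\hat g_n$ be the Bayes rule of the fitted model, which selects the largest term in (A.1). Its excess risk is at most twice the total variation distance between these two laws. $\square$

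## A Appendix

### A.1 Three known results

**Theorem A.1** (Pólya and Szegő, 1976, Part V). *Let $P_l$ be nonzero real polynomials and $c_l$ distinct real numbers. The function $\sum_lP_l(x)e^{c_lx}$, whose rank is $\rho=\sum_l(\deg P_l+1)$, has at most $\rho-1$ real zeros, counted with multiplicity.*

**Theorem A.2** (Wu and Yang, 2020, Section 3). *If two probability measures on $[-1,1]$ have at most $k$ atoms each, and their moments of orders $1,\dots,2k-1$ differ by at most $\delta$, then their Wasserstein distance of order 1 is at most $C(k)\,\delta^{1/(2k-1)}$.*

**Theorem A.3** (Li, 1999, following Barron and Cover, 1991). *Let $\hat P$ maximize the likelihood of $n$ independent observations from $P$ over a finite family $\mathcal Q$. Then*
$$\mathbb E\,\mathrm{TV}(P,\hat P)^2\le\mathbb E\Big[-2\ln\int\sqrt{dP\,d\hat P}\,\Big]\le\min_{Q\in\mathcal Q}\mathrm{KL}(P,Q)+\frac{2\ln|\mathcal Q|}n.$$

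### A.2 Some facts on stopped processes

**Lemma A.1.**

*(i) For continuous intensities, if $\Phi_M=\Phi_{M'}$ for all $j<u$, then $P^u_M=P^u_{M'}$.*

*(ii) If two models have the same law of $Z$, their laws $P,P'$ of $(X^\tau,Z^\tau)$ satisfy $\mathrm{TV}(P,P')=\mathbb E\,\mathrm{TV}(P^u_{M_Z},P^u_{M'_Z})$.*

*(iii) The law of $(X^\tau,Z^\tau)$ determines the law of $Z$.*

*Proof.* (i) A stopped path with jumps $s_1<\dots<s_j$ has density
$$\int\lambda(s_1)\cdots\lambda(s_j)\,e^{-\Lambda(t)}M(d\Lambda),$$
where $t=T$ if $j<u$, and $t=s_u$ if $j=u$. The first density is obtained by differentiating $\Phi_M$ in the $s_l$. The second is $-\partial_t\partial_{s_1}\cdots\partial_{s_{u-1}}\Phi_M$ at $t=s_u$.

(ii) Take as reference the law under which $X$ is a unit rate Poisson process independent of $Z$. As in Lemma A.1 of Biau, Cadre and Paris (2014), the likelihood ratio of $(X^\tau,Z)$ is
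$$\ell=\sum_ip_i\,e^{\tau-\Lambda_i(\tau)}\prod_{T_j\le\tau}\lambda_i(T_j,Z_{T_j}).\tag{A.1}$$
It depends only on $(X^\tau,Z^\tau)$. Hence $\mathrm{TV}(P,P')$ is the reference expectation of $|\ell-\ell'|/2$, and it remains to condition on $Z$.

(iii) Let $S(t,Z)=\sum_ip_ie^{-\Lambda_i(t)}>0$. The hazard $h=-\partial_t\ln S$ is a function of $(t,Z^t)$, where $Z^t$ is the path stopped at $t$. For bounded measurable $f$,
$$\mathbb E\big[f(T_1,Z^{T_1})\mathbf 1_{[T_1\le T]}\big]=\mathbb E\int_0^{T_1\wedge T}(fh)(t,Z^t)\,dt.$$
Thus $h$ is the Radon–Nikodym derivative of one observable measure with respect to another. The observed law therefore determines $S(T,Z)$ almost surely on $\{X_T=0\}$, an event on which $Z$ is seen in full. Finally,
$$\mathbb P(Z\in dz)=\frac{\mathbb P(Z\in dz,\ X_T=0)}{S(T,z)}.\qquad\square$$
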